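# The Noise Threshold for Learning Regular Languages from Simple Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis (2001) proved that regular languages can be learned exactly from positive examples drawn from the Solomonoff-Levin distribution conditioned on an automaton for the target. We determine, up to a constant factor, what proportion of the examples may be replaced by arbitrary strings before this result fails. For binary languages with at most $n$ states, where $n$ is given to the learner, *the threshold is $\Theta(1/\sqrt n)$*. Above it no learner succeeds, whatever its resources: there are two finite languages whose distributions differ only by the exchange of one word of probability $O(1/\sqrt n)$. Below it, exact learning takes polynomial time. If the target is known to be infinite, a constant noise rate can be tolerated in polynomial time. The results hold for every reference Turing machine, with constants and polynomials that depend on the machine.

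**Keywords:** grammatical inference, positive examples, malicious noise, Kolmogorov complexity, regular languages

## 1. Introduction

Learning from positive data is motivated by language acquisition, and it usually assumes that everything the learner hears is grammatical. Even so, regular languages cannot be identified from arbitrary positive presentations (Gold, 1967). One remedy is to constrain the distribution of the examples.

- Li and Vitányi (1991) favour examples of low Kolmogorov complexity. Denis, D'Halluin and Gilleron (1996) measure this complexity relative to the target. Automata are learnable from labelled examples in the latter model (Parekh & Honavar, 2001).
- Denis (2001) shows that, in the same model, positive examples suffice to learn regular languages exactly in polynomial time.
- Clark and Thollard (2004) obtain approximate learning when the examples come from suitable stochastic automata.

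Real data contain errors, and errors are especially harmful to a positive-data learner. Denis's algorithm accepts a predicted word when it appears and rejects it when it does not. It is already misled by a noise rate of $n^{-4}$, where $n$ bounds the number of states (Example 1). How much of this fragility belongs to the algorithm, and how much to the model?

We study the question under the malicious noise of Valiant (1985). Kearns and Li (1993) proved limits on such noise for distribution-free learning. Recent work on imperfect positive data concerns generation in the limit (Li & Zhang, 2026) and agnostic objectives (Høgsgaard & Pabbaraju, 2026). We know of no earlier bound on the noise that learning from simple positive examples can tolerate.

Our main result is that *the largest noise rate under which $n$-state regular languages are exactly learnable from simple positive examples is $\Theta(1/\sqrt n)$, and a polynomial-time learner attains this order*.

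The exponent comes from a balance. In a language of $N$ words, a typical word has probability about $1/N$, so noise at that rate can hide it. The frequencies of the other words depend on the target and may reveal the hidden word, but they carry only $O(N)$ bits. With $n$ states, each word can hold about $n/N$ independent bits. For $N$ a small multiple of $\sqrt n$, the hidden word is therefore lost.

Most of the paper shows that no language is more fragile than this. We prove that the frequencies do carry $\Omega(N)$ usable bits, and that these suffice to repair the sample. Noise may also produce false candidates. Those that pass our tests contain the target, so the learner can select the least one.

Section 3 defines the model and proves the lower bound. Section 4 shows how frequencies carry a message, and Section 5 constructs the message. Section 6 gives the learner and then treats infinite targets.

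## 2. Preliminaries

### 2.1. Deterministic finite automata

Let $\Sigma=\{0,1\}$. Words are ordered by length and then lexicographically. For a set $A$ of words, $A[N]$ denotes its first $N$ elements, or all of $A$ if $|A|<N$. Logarithms are in base 2.

$REG_n$ is the class of non-empty languages whose trimmed minimal DFA has at most $n$ states. We fix a standard encoding of DFAs. We write $R(L)$ for the set of codes of DFAs recognizing $L$, and $r_L$ for the code of the minimal one, which has length $O(n\log n)$.

A finite language in $REG_n$ has only words of length less than $n$. An infinite one contains a set $xy^*z$ with $|xz|<n$ and $1\le |y|\le n$. Thus any $n$ consecutive non-negative integers include the length of one of its words.

If $L,L'\in REG_n$ and $L\not\subseteq L'$, the first word of $L\setminus L'$ has length less than $n(n+1)$. Inclusion, $|L|$ and $L[N]$ are computable in time polynomial in $n$ and $N$.

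### 2.2. Kolmogorov complexity and simple examples

Fix an additively optimal prefix machine $U$, and let $K(x\mid r)$ be the associated conditional complexity (Li & Vitányi, 1993). It is integer-valued and approximable from above, and $\sum_x2^{-K(x\mid r)}\le1$. Constants may depend on $U$.

For $r\in R(L)$, simple positive examples are drawn from

$$\mu_r(x)=\frac{2^{-K(x\mid r)}}{\sum_{y\in L}2^{-K(y\mid r)}}\quad(x\in L),$$

with $\mu_r(x)=0$ outside $L$. The first word of $L$ is computable from $r$. Hence, as in Lemma 2 of Denis (2001), there is a constant $c_0\ge1$ such that

$$2^{-K(x\mid r)}\le\mu_r(x)\le c_0\,2^{-K(x\mid r)}\quad(x\in L).\tag{1}$$

A *list* may contain repetitions. We write $|Y|$ for the length of a list $Y$ and $w_Y(x)$ for the multiplicity of $x$ in it.

**Lemma 1.**

1. *If $Y$ is a non-empty finite list of words of $L$, then $\mu_r(x)=\Omega\big(2^{-K(Y\mid r)}w_Y(x)/|Y|\big)$.*
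2. *If a fixed algorithm, given $r$ and $u$, enumerates a set of $O(1)$ strings, then each of them has complexity at most $K(u\mid r)+O(1)$ given $r$.*

**Proof:** For the first item, describe $Y$ and append the Shannon-Fano codeword of $x$ for the distribution $w_Y/|Y|$. For the second, describe $u$ and append the index in the enumeration. □

### 2.3. Codes and periods

We use three published results.

**Fact 1** (Guruswami & Sudan, 1999). *Given at most $T$ distinct points of $\mathbb F_q^2$, possibly with repeated first coordinates, and $d\ge1$, all polynomials of degree at most $d$ passing through more than $\sqrt{dT}$ of them can be found in time polynomial in $q$ and $T$.*

**Fact 2** (Dodis et al., 2008; see also Minsky et al., 2003). *A set $\Gamma$ of non-zero $w$-bit strings has a syndrome of $tw$ bits, from which it can be recovered given any set $\hat\Gamma$ of such strings with $|\Gamma\Delta\hat\Gamma|\le t$. Computing the syndrome and recovering $\Gamma$ take time polynomial in $t$, $w$ and the sizes of the sets.*

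**Fact 3** (Fine & Wilf, 1965). *Two bi-infinite sequences with periods $p$ and $p'$ that agree at $p+p'$ consecutive positions are equal.*

We also need a standard counting bound.

**Lemma 2.** *Let $1/\alpha$ be a positive integer and $T>0$. In a space of measure at most $T$, consider a family of sets of measure at least $\alpha T$ whose pairwise intersections have measure at most $\alpha^2T/2$. The family has fewer than $2/\alpha$ members.*

**Proof:** The union of $J=2/\alpha$ members would have measure at least $J\alpha T-\binom J2\alpha^2T/2>T$. □

## 3. Learning from noisy simple positive examples

**Definition 1.** An oracle with *noise rate* $\eta$ marks each call independently with probability $\eta$. An unmarked call returns a fresh example from $\mu_r$. A marked call returns any word chosen by an adversary who knows $r$ and the history.

A learner *tolerates rate* $\eta$ on $REG_n$ if, given $n$ and $\delta$, it outputs a DFA for $L$ with probability at least $1-\delta$. This must hold for every $L\in REG_n$, every $r\in R(L)$ and every oracle of noise rate at most $\eta$.

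As in Denis (2001), the learner may discard an overlong example without reading it to the end.

*Example 1.* Run Denis's algorithm with bound $n$ on the target $\Sigma^*1$. Its second sample has $\omega(n^4)$ examples. An adversary of rate $n^{-4}$ who always supplies the empty word $\lambda$ puts $(\lambda,\lambda)$ in the computed teaching set with probability tending to 1. The output automaton then accepts $\lambda$.

The following pair of languages limits every learner.

**Proposition 1.** *For every sufficiently large $n$ there are distinct finite languages $L=A\cup\{x\}$ and $L'=A\cup\{x'\}$ in $REG_n$, with $x,x'\notin A$, such that $\mu_{r_L}$ and $\mu_{r_{L'}}$ coincide on $A$ and*

$$\mu_{r_L}(x)=\mu_{r_{L'}}(x')=O(1/\sqrt n).$$

**Proof:** There is an integer constant $c\ge0$ such that every word of a language with $2^k$ words has complexity at most $k+c$ given a DFA for it.

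Let $N=2^k$ and $s=2^cN+1$, with $k$ maximal subject to $N(s+2)\le n$. Then $N=\Omega(\sqrt n)$. Let $u_1,\dots,u_N$ enumerate $\Sigma^k$. For $v\in(\Sigma^s)^N$, put

$$L_v=\{u_iv_i:1\le i\le N\}.$$

The prefix tree of $L_v$ has fewer than $N(s+2)$ nodes, so $L_v\in REG_n$.

Define the *profile* of $v$ to be the vector of the numbers

$$a_i=2^{\,k+c-K(u_iv_i\mid r_{L_v})}.$$

These are positive integers with sum at most $2^cN$, and $u_iv_i$ has probability $a_i/\sum_ja_j$. A profile is determined by its set of partial sums. Hence there are at most $2^{2^cN}=2^{s-1}$ profiles.

For each profile, choose an index $i$ minimizing $a_i$. Map $v$ to its profile together with $(v_j)_{j\ne i}$. This map takes at most $2^{s-1}2^{s(N-1)}<2^{sN}$ values. Two distinct tuples therefore have the same profile and differ only at the chosen index. The word at that index has probability at most $1/N$. □

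**Theorem 1.** *There is a constant $c_1$ such that, for all sufficiently large $n$, no learner tolerates rate $c_1/\sqrt n$ on $REG_n$, regardless of its time and sample size. Without noise, a learner with a fixed sample size needs $\Omega(\sqrt n\log(1/\delta))$ examples when $\delta\le1/4$.*

**Proof:** Let $\mu,\mu'$ be the two distributions of Proposition 1, and let $p=\mu(x)$. We use the method of induced distributions (Kearns & Li, 1993). At rate $p/(1+p)$, the adversary supplies $x'$ when the target is $L$, and $x$ when it is $L'$. Both oracles give probability $p/(1+p)$ to each of $x,x'$, and they agree on $A$. The learner thus fails with probability at least $1/2$ on one of the targets.

Without noise, $m$ examples all lie in $A$ with probability $(1-p)^m$. On this event they have the same law under both targets. Hence $2\delta\ge(1-p)^m$, which gives the second claim. □

For the converse, we first isolate what is needed from a sample. Fix a length bound $P$ and draw $m$ examples. If $|x|\le P$, let $\nu(x)$ be the number of occurrences of $x$ divided by $m$. Otherwise let $\nu(x)=0$.

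**Definition 2.** The measure $\nu$ is *$\epsilon$-faithful* if $\nu(\Sigma^*\setminus L)\le\epsilon$, and $|\nu(A)-\mu_r(A)|\le\epsilon$ for every $A\subseteq\Sigma^{\le P}$ that either has at most $P$ elements or is a union of sets $\Sigma^k$.

**Lemma 3.** *At noise rate at most $\eta$, a sample of size $O(\eta^{-2}(P^2+\log(1/\delta)))$ gives a $3\eta$-faithful measure with probability at least $1-\delta$.*

**Proof:** Draw $m$ clean examples and let the adversary replace those at marked calls. There are $2^{O(P^2)}$ sets $A$ in Definition 2. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their clean frequencies are accurate within $\eta$ and at most $2\eta m$ calls are marked. □

## 4. Reading a message from frequencies

Sort the words of a language and single out some of them as especially frequent. The gaps between their ranks can spell a message. Noise inserts and deletes words, so the message must survive shifts of rank.

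**Definition 3.** Let $g=(g_1,\dots,g_M)$ be a sequence of positive integers and $y$ a binary string. A *matching* is a set $I\subseteq\{1,\dots,M\}$ with positions $(h_i)_{i\in I}$ such that

- $y_{h_i}=y_{h_i+g_i}=1$ for $i\in I$;
- $h_i+g_i\le h_j$ for $i<j$ in $I$.

The *score* $sc(g,y)$ is the largest possible $|I|$.

Changing a 0 to a 1 cannot lower the score. One insertion, deletion or substitution lowers it by at most 2, since it affects at most two of the intervals $[h_i,h_i+g_i]$.

For a finite set $X$ of words, let $\chi(H,X)$ be the binary string recording, in order, which words of $X$ belong to $H$. The words of $A$ *marked by* $g$ are those of ranks $1,\ 1+g_1,\ \dots,\ 1+g_1+\dots+g_M$.

**Lemma 4.** *Suppose $\sum_ig_i<N\le|A|$, and let $Y$ be the set of words of $A$ marked by $g$. If each of $A[N]\setminus A'$, $A'[N]\setminus A$ and $Y\setminus H$ has at most $e$ elements, then*

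$$sc\big(g,\chi(H,A'[N])\big)\ge M-6e.$$

**Proof:** We first show that $|A[N]\setminus A'[N]|\le e$. This is immediate if $A[N]\cap A'\subseteq A'[N]$. Otherwise some word of $A[N]\cap A'$ comes after all of $A'[N]$. In that case $|A'[N]|=N$ and $A'[N]\cap A\subseteq A[N]$, so

$$|A[N]\setminus A'[N]|=|A'[N]\setminus A[N]|\le e.$$

Since $|A'[N]|\le N$, it follows that $|A[N]\Delta A'[N]|\le2e$. The string $\chi(H\cup Y,A[N])$ has score $M$, and at most $3e$ edits turn it into $\chi(H,A'[N])$. □

The next construction concatenates an indexed Reed-Solomon code with a greedy inner code, following Schulman and Zuckerman (1999) and Guruswami and Wang (2017). Haeupler et al. (2018) give stronger codes for insertions and deletions. We include a proof because we need the formulation with gaps, and uniformity in the parameter $a$.

**Proposition 2.** *From a power of two $a$ one can compute integers $B,N_0,\Lambda$ with the following property. For every power of two $N\ge N_0$ there are an integer $M\ge N/(16B)$ and a map $g$, from messages of $N/B^2$ bits to sequences of $M$ positive integers with sum less than $N$, such that:*

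*for every $y\in\Sigma^{\le N}$ with at most $aM$ ones, at most $\Lambda$ messages $z$ satisfy $sc(g(z),y)\ge M/2$.*

*The integer $M$, the map $g$ and this list of messages are computable uniformly in $a$, in time polynomial in $N$ for fixed $a$.*

**Proof:** Put

$$E=8a^2,\qquad D=2^{13}E,\qquad B=32D^2,\qquad \Lambda=1024E.$$

Let $q$ be the largest power of two with $4BDq\log q\le N$, and choose $N_0$ to ensure $q\ge4D$. Put $k=\log q$, $t=Dk$, $M=qt$ and $d=q/(2D)$. Then $N/(16B)\le M\le N/(4B)$.

*Encoding.* Let $G=\{B+1,\dots,2B\}$. A word of $G^t$ shares a subsequence of length $k$ with at most

$$\binom tk^2B^{t-k}\le(8D^2/B)^kB^t=B^t/q^2$$

words of $G^t$. Greedy search thus finds $q^2$ *inner words*, indexed by $\mathbb F_q^2$, no two of which share such a subsequence. This takes time $B^{O(t)}$, which is polynomial in $N$.

Since $dk=M/(2D^2)\ge N/B^2$, distinct messages can be identified with distinct polynomials $f$ of degree less than $d$. Let $g(z)$ be the concatenation of the inner words indexed by $(s,f(s))$, for $s\in\mathbb F_q$. Its sum is at most $2BM<N$.

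*From a matching to a subsequence.* Call a position $h$ with $y_h=1$ *crowded* if $(h,h+2B]$ contains more than $8a$ ones. Scan the uncrowded ones from left to right. For each such position $h$, write down all $j\in G$ with $y_{h+j}=1$. The resulting string $v$ has length at most $EM$.

In a matching of $g(z)$, the positions $h_i$ are more than $B$ apart. Each position of $y$ therefore lies in at most two intervals $(h_i,h_i+2B]$, and at most $2aM/(8a)=M/4$ of the $h_i$ are crowded. So a score of at least $M/2$ gives a common subsequence of $g(z)$ and $v$ of length at least $M/4$.

*Decoding.* This subsequence assigns disjoint segments of $v$ to the $q$ inner words of $g(z)$. At least $q/8$ of these words have at least $t/8$ matched symbols. At most $q/16$ segments are longer than $16Et$.

Cut $v$ into at most $q/16$ consecutive pieces of length $16Et$, the last possibly shorter. A segment of length at most $16Et$ meets at most two pieces. Hence at least $q/16$ inner words of $g(z)$ share a subsequence of length $t/16$ with some piece.

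Collect the indices of all inner words with this last property. For a given piece, two such subsequences occupy fewer than $k$ common positions. Lemma 2, with $T=16Et$ and $\alpha=1/(256E)$, shows that the piece contributes fewer than $512E$ indices. We have thus collected at most $32Eq$ points, and $f$ passes through at least $q/16$ of them.

Distinct polynomials share fewer than $d$ points. Lemma 2, with $T=32Eq$ and $\alpha=1/(512E)$, bounds the number of such polynomials by $\Lambda$. Since $32Eqd=q^2/512<(q/16)^2$, Fact 1 finds them all. Their scores can then be checked by dynamic programming. □

## 5. Sketches of finite regular languages

We need a message of length a small multiple of $|L|$ that repairs a damaged copy of $L$. Applying Fact 2 to whole words is too expensive, because many words may share the same long factor. We apply it to dictionaries of factors at three scales. Recovery by successive scales is familiar from document exchange (Cheng et al., 2018).

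Let $\tilde x$ be the word $x$ padded on both sides with infinitely many blanks $\#$. Let $F_k(L)$ be the set of factors of length $k$ of the sequences $\tilde x$, for $x\in L$.

**Lemma 5.** *If $L\in REG_n$ is finite, then $|F_k(L)|\le n+3k|L|$.*

**Proof:** At most $2(k-1)|L|+1$ factors contain a blank. Every other factor labels a path starting at some state.

Choose for each state a node of the prefix tree of $L$ that reaches it. The number of paths of length $k$ from this node is at most one plus the number of branching nodes at distance less than $k$ below it. The tree has fewer than $|L|$ branching nodes, and each is counted for at most $k$ chosen nodes. This gives at most $n+k(|L|-1)$ paths in all. □

We now cover all factors of length $\ell$ by few strings of length $2\ell$, using a rule that looks at one word at a time. The rule uses minimizers (Schleimer et al., 2003) with limited independence (Indyk, 2001). Periodic factors are treated separately, as in Kempa and Kociumaka (2019). Bounding a dictionary by the number of distinct factors follows Kociumaka et al. (2023).

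**Lemma 6.** *Let $3\le\ell\le n$. There is a polynomial-time rule that, given a seed of $O(\log n)$ bits, assigns to each word $x$ a set $\beta(x)\subseteq\{0,1,\#\}^{2\ell}$ such that:*

1. *every factor of $\tilde x$ of length $\ell$ occurs in a member of $\beta(x)$;*
2. *every factor of length at most $\ell/2$ of a member of $\beta(x)$ occurs in $\tilde x$;*
3. *for every $L\in REG_n$ with $|L|\le n^2$, one can find in polynomial time a seed for which $\beta(L)=\bigcup_{x\in L}\beta(x)$ has $O(n/\ell+|L|)$ elements.*

**Proof:** The seed consists of a prime $\pi\le n^{O(1)}$ and a polynomial $f$ of degree at most 4 over $\mathbb F_\pi$. Read a string $w$ of length $2\ell$ as a ternary integer, and let $h(w)=f(w\bmod\pi)\in\{0,\dots,\pi-1\}$.

At position $i$, put

$$u_i=\tilde x[i,i+\ell),\qquad A_i=\{\tilde x[j,j+2\ell):i-\ell\le j\le i\}.$$

Call $i$ *periodic* if the least period of $u_i$ is at most $\ell/3$. In that case, extend $u_i$ in both directions with this period, and let $e_i$ be the lexicographically least factor of length $2\ell$ of the extension. Otherwise let $e_i$ minimize $h$ on $A_i$, with ties broken lexicographically. Set $\beta(x)=\{e_i:i\in\mathbb Z\}$. Only $O(|x|+\ell)$ positions need to be examined.

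In both cases $e_i$ contains $u_i$, which proves item 1. In the periodic case, every factor of $e_i$ of length at most $\ell/2$ occurs in $u_i$. This proves item 2.

For item 3, choose $\pi$ so that the members of $F_{2\ell}(L)$ have distinct residues. This is possible because there are polynomially many differences, each with $O(\ell)$ prime factors. Choose $f$ at random. The hash values on $F_{2\ell}(L)$ are then uniform and 5-wise independent.

Fix one member $w$ and $k\ge1$ others, so that $k<\pi$. Given $h(w)=v$, the number of these others with a smaller hash has mean $\xi=kv/\pi$ and fourth central moment at most $\xi+3\xi^2$. It is therefore zero with probability at most $\min(1,4/\xi^2)$. Averaging over $v$, the probability that $w$ is minimal is at most $1/\pi+4/k\le5/k$.

The *window* $\tilde x[i-\ell,i+2\ell]$ determines $e_i$ and $e_{i+1}$. Call it *active* if they differ. Far to the left, $e_i=\#^{2\ell}$. Hence $|\beta(L)|$ is at most one plus the number of active windows in $F_{3\ell+1}(L)$. There are three cases.

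- *Both $i$ and $i+1$ are periodic.* By Fact 3 the two extensions coincide, so the window is inactive.

- *Neither is periodic.* The factors of length $2\ell$ starting at $i-\lfloor\ell/3\rfloor,\dots,i$ are distinct, since an equality would give $u_i$ a period at most $\ell/3$. The window is active only if the minimum on $A_i\cup A_{i+1}$ is the factor starting at $i-\ell$ or at $i+1$. This has probability $O(1/\ell)$.

- *Exactly one is periodic.* By Fact 3, two periodic positions at distance at most $\ell/3$ have the same extension, so all positions between them are periodic. This case therefore occurs $O(1)$ times among any $\ell$ consecutive positions. Each such window occurs, at each of the offsets $0,\dots,\ell-1$, in some member of $F_{4\ell}(L)$. Double counting gives $O(|F_{4\ell}(L)|/\ell)$ such windows.

By Lemma 5, the expected size of $\beta(L)$ is $O(n/\ell+|L|)$. There are polynomially many seeds, so the best one can be found by exhaustive search. □

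**Definition 4.** Let $n\ge27$ and $b=\lceil n^{1/3}\rceil$. Let $L\in REG_n$ satisfy $\sqrt n\le|L|\le n^2$. Let $\beta_1$ and $\beta_2$ be the rules of Lemma 6 at scales $b$ and $b^2$, with the seeds chosen for $L$. Let $\beta_3(x)=\{x\#^{b^3-|x|}\}$. For $|x|\ge n$, all three sets are taken to be empty.

The *dictionaries* of $L$ are the sets $\Gamma_i=\beta_i(L)$. Its *header* consists of $n$, the two seeds and the three numbers $|\Gamma_i|$.

For a finite set $X$ of words, the *witness list* $W(\beta_i,X)$ has one term for each $e\in\beta_i(X)$, namely the first $x\in X$ with $e\in\beta_i(x)$.

**Proposition 3.** *There is an absolute integer constant $C$ with the following property. For every fixed rational $\rho\in(0,1]$, a language as in Definition 4 has a sketch of at most $C(\rho|L|+\log n)$ bits, which includes its header. The language can be recovered from the sketch and any three sets $\hat\Gamma_i$ satisfying*

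$$|\hat\Gamma_i\Delta\Gamma_i|\le\rho|\Gamma_i|/\sqrt n\qquad(i=1,2,3).$$

*Sketching and recovery take polynomial time and are uniform in $\rho$.*

**Proof:** We give the dictionary entries non-zero names of fixed width at each level. An entry of $\Gamma_1$ is spelled out in $O(b)$ bits.

Cut an entry of $\Gamma_2$ into $2b$ pieces of length $b$. By items 2 and 1 of Lemma 6, each piece occurs in an entry of $\Gamma_1$. Name it by its first occurrence in the sorted dictionary, using $O(\log n)$ bits. Similarly, cut an entry of $\Gamma_3$ into $b$ pieces of length $b^2$ and name them by their first occurrences in $\Gamma_2$. Names at levels 2 and 3 thus have $O(b\log n)$ bits.

The sketch is the header followed by the three syndromes of Fact 2, with $t_i=\lfloor\rho|\Gamma_i|/\sqrt n\rfloor$. The syndromes have total length

$$\frac{\rho}{\sqrt n}\,O\Big(\Big(\frac nb+|L|\Big)b+\Big(\frac n{b^2}+|L|\Big)b\log n\Big)=O\big(\rho(\sqrt n+|L|)\big)=O(\rho|L|).$$

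Recover the dictionaries in order. Once the preceding dictionary is known, the names at level $i$ can be computed and inverted. Discard the members of $\hat\Gamma_i$ that have no name, since they are outside $\Gamma_i$, and apply Fact 2. Finally, remove the blanks from $\Gamma_3$. □

## 6. Learning regular languages at the optimal noise rate

We attach to each language a few lists of its own words, called probes. They are computable from any DFA for the language, so $\mu_r$ must give them substantial weight.

Let $\kappa$ be an integer, fixed below. Put $\theta=2^{-\kappa}$ and $a=4^\kappa$. Take $B,N_0,\Lambda$ from Proposition 2, and put $\rho=1/(4CB^2)$. Compute from $\kappa$ an integer $n_*\ge27$ such that, for all $n\ge n_*$ and $L\in REG_n$,

$$\frac{\sqrt n}2\ge N_0,\qquad C\log n+2\le\frac{\sqrt n}{4B^2},\qquad |r_L|+2\le\frac{n^2}{2B^2}.$$

**Definition 5.** Let $n_L$ be the maximum of $n_*$ and the number of states of $L$. Call $L$ *small* if $|L|<\sqrt{n_L}$, *large* if $|L|>n_L^2$, and *medium* otherwise. The only *probe* of a small language is the list of its words.

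If $L$ is not small, let $N_L$ be the largest power of two not exceeding $\min(|L|,n_L^2)$. The *message* $z_L$ consists of a bit giving the type, followed by $r_L$ if $L$ is large, or by its sketch with parameter $n_L$ if $L$ is medium. It is padded with $10\cdots0$ to length $N_L/B^2$. The choice of $\rho$ and $n_*$ ensures that it fits. The probes are:

- the list $L[N_L]$;
- the list of the words of $L$ marked by $g(z_L)$;
- if $L$ is medium, the three lists $W(\beta_i,L)$.

A single program computes all probes from $r\in R(L)$ and $\kappa$. Each probe $Y$ therefore has $K(Y\mid r)\le2\log\kappa+O(1)$, with a constant independent of $\kappa$. By Lemma 1, we can fix $\kappa$ so large that $2^\kappa\ge8c_0$ and

$$\mu_r(x)\ge\theta\,w_Y(x)/|Y|\quad\text{for every probe }Y\text{ of }L\text{ and every }x.\tag{2}$$

Assume $n\ge n_*$, and put

$$\eta=c_*/\sqrt n,\qquad\epsilon=3\eta,\qquad\tau=2\epsilon/\theta,\qquad P=4n^3.$$

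The rational constant $c_*>0$ is chosen last, small enough for the finitely many requirements below. The constants in $O$ and $\Omega$ may depend on $\kappa$, but never on $c_*$. In particular, $\epsilon\log^2n=O(c_*)$. By Section 2.1, the first $4n^2$ words of a language in $REG_n$ have length at most $P$.

**Definition 6.** The measure $\nu$ *supports* a list $Y$ if all but at most $\tau|Y|$ of its terms $x$ satisfy $\nu(x)\ge\theta w_Y(x)/(2|Y|)$.

**Lemma 7.** *Let $\nu$ be $\epsilon$-faithful for the target $L\in REG_n$. Then $\nu$ supports every probe of $L$. Moreover, any list $Y$ supported by $\nu$ has at most $2\tau|Y|$ terms outside $L$.*

**Proof:** Let $A$ be the set of words of a probe $Y$ that violate the inequality of Definition 6. By (2),

$$\epsilon\ge\mu_r(A)-\nu(A)\ge\frac{\theta}{2|Y|}\sum_{x\in A}w_Y(x),$$

which is the first claim. For the second, $\nu(\Sigma^*\setminus L)\le\epsilon$ implies that at most $\tau|Y|$ terms outside $L$ satisfy the inequality. At most $\tau|Y|$ terms violate it. □

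Now consider the following algorithm.

**Algorithm $\mathcal N$**

**Input:** $n,\delta$

1. Draw the sample of Lemma 3 and compute $\nu$.
2. Make $\{x:\nu(x)>\epsilon\}$ a candidate.
3. **For every** power of two $N$ with $N_0\le N\le n^2$, and its associated $M$, **do**
   - Put $A'=\{x:\nu(x)\ge\theta/(2N)\}$ and $\hat H=\{x:\nu(x)\ge\theta/(4M)\}$.
   - List the messages $z$ with $sc(g(z),\chi(\hat H,A'[N]))\ge M/2$.
   - **If** a message contains a DFA, make its language a candidate.
   - **If** it contains a sketch, read $\beta_i$ and $|\Gamma_i|$ from the header. For each $i$, give each sampled word $x$ the capacity $\lfloor2|\Gamma_i|\nu(x)/\theta\rfloor$. By maximum flow, find a largest set $\hat\Gamma_i$ whose elements $e$ can be assigned, within these capacities, to words $x$ with $e\in\beta_i(x)$. Apply Proposition 3 and make the result a candidate.
4. *Accept* a candidate $L'$ if $L'\in REG_n$, $\nu(\Sigma^*\setminus L')\le\epsilon$, and $\nu$ supports all probes of $L'$.

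**Output:** a DFA for an accepted candidate contained in all the others, if there is one.

Malformed messages, headers with a size parameter exceeding $n$, and failed recoveries are ignored. Since $|\hat H|\le4M/\theta\le aM$, Proposition 2 applies in step 3. The running time is polynomial in $n$ and $\log(1/\delta)$.

**Proposition 4.** *If $\nu$ is $\epsilon$-faithful, the target $L$ is an accepted candidate.*

**Proof:** By Lemma 7, $L$ passes step 4. It remains to show that it is a candidate.

If $L$ is small, (2) gives each of its words probability at least $\theta/\sqrt n>2\epsilon$. Hence step 2 produces exactly $L$.

Otherwise consider $N=N_L$, and apply Lemma 4 with $A=L$ and $H=\hat H$. The first probe is supported, so $|L[N]\setminus A'|\le\tau N$. Faithfulness gives $|A'\setminus L|\le\tau N$. The second probe is supported and has $M+1\le\min(2M,N)$ terms, so at most $\tau N$ of them lie outside $\hat H$. The score of $g(z_L)$ is thus at least $M-6\tau N\ge M/2$, and $z_L$ is listed. This settles the large case.

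Suppose $L$ is medium. Since $W(\beta_i,L)$ is supported, at least $(1-\tau)|\Gamma_i|$ entries can be assigned to their witnesses. Hence $|\hat\Gamma_i|\ge(1-\tau)|\Gamma_i|$. An entry outside $\Gamma_i$ can only be assigned to a word outside $L$, and these words have total capacity at most $\tau|\Gamma_i|$. Therefore

$$|\hat\Gamma_i\Delta\Gamma_i|\le3\tau|\Gamma_i|\le\rho|\Gamma_i|/\sqrt{n_L},$$

and Proposition 3 recovers $L$. □

**Proposition 5.** *If $\nu$ is $\epsilon$-faithful, every accepted candidate $L'$ contains $L$.*

**Proof:** Acceptance and faithfulness give

$$\mu_r(A)\le2\epsilon\quad\text{whenever }A\subseteq(L\setminus L')\cap\Sigma^{\le P}\text{ and }|A|\le P.\tag{3}$$

A power of two $J\le4n^2$ has complexity at most $2\log\log n+O(1)$. By Lemma 1, each word of $L[J]$ has probability $\Omega(1/(J\log^2n))$. Thus (3) yields

$$|L[J]\setminus L'|=O(\epsilon J\log^2n)=O(c_*J).\tag{4}$$

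*Small candidates.* Suppose $L'$ is small, so that $|L'|<\sqrt n$. If $|L|>4\sqrt n$, take a power of two $J\in[2\sqrt n,4\sqrt n)$. At least half of $L[J]$ is outside $L'$, contrary to (4). So $|L|\le4\sqrt n$, and by Lemma 1 each word of $L$ has probability $\Omega(1/\sqrt n)$. This exceeds $2\epsilon$, so (3) gives $L\subseteq L'$.

For the rest of the proof, $L'$ is not small and $N=N_{L'}$.

*The message of $L'$ is simple given $r$.* Put

$$H=\{x:2^{-K(x\mid r)}\ge\theta/(8c_0M)\}.$$

This set has at most $8c_0M/\theta\le aM$ elements and can be enumerated from $r$ and $N$. By (1), words outside $H$ have probability less than $\theta/(8M)$.

Let $Y$ be the set of words of $L'$ marked by $g(z_{L'})$. Since $Y$ is supported, all but $\tau N$ of its words have $\nu(x)\ge\theta/(4M)$. By faithfulness, at most $8\epsilon M/\theta$ of those are outside $H$. Hence $|Y\setminus H|=O(c_*N)$.

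Also, $|L'[N]\setminus L|\le2\tau N$ by Lemma 7, and $|L[N]\setminus L'|=O(c_*N)$ by (4). Lemma 4, now with $A=L'$ and $A'=L$, gives

$$sc\big(g(z_{L'}),\chi(H,L[N])\big)\ge M-O(c_*N)\ge M/2.$$

At most $\Lambda$ messages reach the score $M/2$. They can be enumerated from $r$ and $N$, because scores only increase as $H$ is enumerated. By Lemma 1,

$$K(z_{L'}\mid r)\le K(N\mid r)+O(1).\tag{5}$$

*The language $L'$ is simple given $r$.* We claim that

$$K(r_{L'}\mid r)\le2\log\log n+O(1).\tag{6}$$

If $L'$ is large, its message contains $r_{L'}$, and (6) follows from (5).

Suppose $L'$ is medium, so that $|L'|<2N$. Taking $J=4N$ in (4) shows that $|L|<4N$. We also have $|L|\ge(1-2\tau)N\ge N/2$. Given $r$, there are thus only $O(1)$ possible values of the power of two $N$. By (5), $K(z_{L'}\mid r)=O(1)$.

Let $\beta'_i$ be the rules in the header of $L'$, and let $\Gamma'_i=\beta'_i(L')$. Apply the same rules to the target, and put $G_i=\beta'_i(L)$.

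An entry of $\Gamma'_i\setminus G_i$ has its witness in $W(\beta'_i,L')$ outside $L$. Lemma 7 gives $|\Gamma'_i\setminus G_i|\le2\tau|\Gamma'_i|$. In particular, $G_i$ is non-empty.

Conversely, an entry of $G_i\setminus\Gamma'_i$ has its witness in $W(\beta'_i,L)$ outside $L'$. This list is computable from $r$ and $z_{L'}$, so it has complexity $O(1)$ given $r$. Lemma 1 and (3) give $|G_i\setminus\Gamma'_i|=O(\epsilon|G_i|)$. It follows that $|G_i|\le2|\Gamma'_i|$ and

$$|G_i\Delta\Gamma'_i|=O(\epsilon|\Gamma'_i|)\le\rho|\Gamma'_i|/\sqrt{n_{L'}}.$$

Proposition 3 therefore computes $L'$ from $z_{L'}$ and $r$. This proves (6).

*Conclusion.* If $L\setminus L'$ were non-empty, its first word would have length at most $P$ and would be computable from $r$ and $r_{L'}$. By (6), its probability would be $\Omega(1/\log^2n)$. This exceeds $2\epsilon$, contrary to (3). □

**Theorem 2.** *There are a constant $c_2>0$ and a learner that tolerates rate $c_2/\sqrt n$ on $REG_n$ for every $n$, in time polynomial in $n$ and $\log(1/\delta)$.*

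**Proof:** Run $\mathcal N$ with the bound $\max(n,n_*)$, and take $c_2=c_*/\sqrt{n_*}$. By Lemma 3, $\nu$ is $\epsilon$-faithful with probability at least $1-\delta$. Propositions 4 and 5 then show that $L$ is the least accepted candidate. □

Theorems 1 and 2 establish the threshold. They also give a statement about the distributions alone.

**Corollary 1.** *The infimum of the total variation distance between $\mu_r$ and $\mu_{r'}$, over codes of distinct languages in $REG_n$, is $\Theta(1/\sqrt n)$.*

**Proof:** Proposition 1 gives the upper bound. If the distance is $d$, the identity

$$\mu_r+(\mu_{r'}-\mu_r)^+=\mu_{r'}+(\mu_r-\mu_{r'})^+$$

gives identical oracles at noise rate $d/(1+d)$. Theorem 2 forces this rate to exceed $c_2/\sqrt n$. □

### 6.1. Infinite languages

The languages of Proposition 1 are finite, and this is unavoidable. An infinite language can carry its whole automaton in the lengths of its words.

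**Theorem 3.** *There are a constant $c_3>0$ and a learner that tolerates rate $c_3$ on the infinite languages of $REG_n$ for every $n$, in time polynomial in $n$ and $\log(1/\delta)$.*

**Proof:** We choose $\kappa$ anew, and put $\theta=2^{-\kappa}$ and $q_0=2^{4\kappa+10}$. For each power of two $q\ge q_0$, divide $[q^3,2q^3)$ into $q^2$ intervals of $q$ integers, indexed by $\mathbb F_q^2$. A *cell of scale $q$* is the set of words whose length lies in one such interval. All cells, over all scales, are disjoint.

For infinite $L$, let $q_L$ be the least power of two that is at least $q_0$ and exceeds both $|r_L|^2$ and the number of states. Let $f_L$ be the polynomial over $\mathbb F_{q_L}$ whose coefficients, from the constant term up, are the bits of $r_L1$. By Section 2.1, $L$ meets every cell of scale $q_L$.

List the first word of $L$ in each cell on the graph of $f_L$. This list is computable from $r$ and $\kappa$. As for (2), we can fix $\kappa$ so that $2^\kappa\ge4c_0$ and each of these cells has probability at least $\theta/q_L$.

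Let $P\ge n(n+1)$ be a polynomial bound on $2q_L^3$ for $L\in REG_n$. The learner obtains an $\epsilon$-faithful $\nu$ from Lemma 3, with $\epsilon=3c_3\le\theta/16$. For each scale with $2q^3\le P$, it selects the cells of $\nu$-measure at least $\theta/(2q)$. There are at most $2q/\theta$ of them. By Fact 1, it finds all polynomials of degree less than $\sqrt q$ passing through at least $q/2$ selected cells. It accepts those that spell a language $L'\in REG_n$ with $\nu(\Sigma^*\setminus L')\le\epsilon$, and outputs the least accepted language.

At most $2\epsilon q_L/\theta\le q_L/2$ cells on the graph of $f_L$ are not selected. Hence $L$ is accepted.

Call a cell $S$ of scale $q$ *heavy* if $\sum_{x\in S}2^{-K(x\mid r)}>\theta/(4c_0q)$. By (1) and faithfulness, at most $4\epsilon q/\theta\le q/4$ selected cells of scale $q$ are not heavy. Every polynomial found therefore passes through at least $q/4$ heavy cells.

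Give each heavy cell of scale $q$ measure $1/q$. The total measure over all scales is at most $4c_0/\theta\le4^\kappa$. Consider all pairs $(q,f)$ where $f$ has degree less than $\sqrt q$ and passes through at least $q/4$ heavy cells. Their graphs have measure at least $1/4$ and pairwise intersections of measure at most $1/\sqrt{q_0}$. By Lemma 2, with $T=4^\kappa$ and $\alpha=4^{-\kappa-1}$, there are $O(1)$ such pairs.

These pairs can be enumerated from $r$, so every accepted $L'$ has $K(r_{L'}\mid r)=O(1)$. The first word of $L\setminus L'$, if there were one, would have probability bounded below by a constant independent of $c_3$. For small $c_3$ this exceeds $2\epsilon$, contrary to acceptance and faithfulness. Hence $L\subseteq L'$. □

### 6.2. Miscellaneous remarks

- Theorem 3 is optimal up to the constant. At rate $1/2$, the adversary confuses any two targets by drawing from the other one.
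- Our learners are collusive in the informal sense discussed by Denis (2001): they decode information about the target from the sample. We make no claim of cognitive plausibility for them, and their constants are impractical. Theorem 1 applies to all learners, collusive or not.
- Theorems 2 and 3 use only the inequalities (1). They remain true, with other constants, for distributions on $L$ that are within a fixed factor of $\mu_r$ on every word. Proposition 1 uses Denis's exact definition, in which the unnormalized weights are powers of two.

## 7. Conclusion

Exact learning of $n$-state regular languages from simple positive examples survives a noise rate of order $1/\sqrt n$, and no higher order. Polynomial time costs only a constant factor in this rate. The obstruction is a language with about $\sqrt n$ words of length about $\sqrt n$, in which one word holds more information than all the frequencies together. For infinite targets the obstruction disappears.

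Two questions remain open here. We have not optimized the number of examples needed near the threshold. We also do not know how closely a learner based only on recombining frequent prefixes and suffixes, in the manner of Denis, can approach it.
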